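# Demixing Two Log-Concave Product Densities: Least Squares EM Converges Globally Where Standard EM Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study location estimation for a balanced mixture of two log-concave densities that are not rotation invariant. The noise has independent coordinates with concave scores, a class that includes the Laplace and logistic distributions. In every dimension and at every signal-to-noise ratio, we prove that Least Squares EM has no fixed point other than the origin and the true parameter (up to sign), and that every trajectory converges. From a small random initialization, it reaches error $\tilde O(\sqrt{d/N})$ with $N=\tilde\Omega(d)$ samples in $O(\log N)$ iterations.

The least-squares M-step matters here. For Laplace noise at low signal-to-noise ratio, the population likelihood has at least $2^d-2$ spurious local maxima. Randomly initialized standard EM then succeeds with probability asymptotically at most $2^{1-d}$, whereas Least Squares EM succeeds with probability one. We also show that log-concavity and independence alone do not guarantee global convergence.

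## 1 Introduction

Global convergence of the Expectation Maximization (EM) algorithm [7] for a balanced mixture of two Gaussians was proved in [5, 13]. It is natural to ask how much of this phenomenon depends on the Gaussian distribution. Qian, Zhang and Chen [10] studied *Least Squares EM* (LS-EM), which keeps the exact E-step and uses a weighted mean in the M-step. They proved that it converges globally for rotation invariant log-concave densities. They left open both the removal of rotation invariance and quantitative guarantees in high dimension.

Rotation invariance is central to these analyses, because it confines the iterates to a plane. It also excludes a basic noise model: for $d\ge2$, a density with independent coordinates is rotation invariant only if it is Gaussian. With independent Laplace noise, for example, the reduction to a plane is unavailable.

This paper proves three results for independent coordinates.

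1. If each coordinate has a concave score, LS-EM converges globally (Theorem 4.1). It also has a finite-sample guarantee whose constants depend only on the signal-to-noise ratio (Theorem 5.1).
2. Within the same class, the likelihood can have exponentially many spurious local maxima, and standard EM can fail from most initial points (Theorem 6.1). LS-EM was proposed as a tractable substitute for EM, but it succeeds on instances where EM does not.
3. For a log-concave product density with lighter tails, LS-EM has an attracting fixed point orthogonal to the true parameter (Proposition 6.2).

**Technical Contributions.** The contraction in distance or angle used in earlier work is replaced by a *ratio contraction*: the worst coordinatewise ratio between the iterate and the true parameter moves toward one. This follows from an inequality for sums of independent signs (Lemma 4.3), whose proof reduces any number of signs to two. A second argument shows that the iterates either acquire the correct sign pattern or tend to the origin, which is unstable.

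**Organization.** Sections 2 and 3 describe the model and the algorithms. Sections 4 and 5 give the population and finite-sample results. Section 6 contains the negative results, and Section 7 concludes. Complete proofs are in the Appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\beta_i$ for a coordinate and $\beta^k$ for an iterate. The vector $\beta_{-i}$ is $\beta$ with coordinate $i$ set to zero. Inequalities between vectors are coordinatewise, and $x\wedge y=\min(x,y)$. Two nonnegative numbers are *within a factor $\rho$* if each is at most $\rho$ times the other. The positive constants $c,C$ may change from line to line and never depend on $d$ or on the density.

## 2 Problem Setup

### 2.1 Data Generating Model

Let $\mathcal P$ be the class of densities $f(x)=\prod_{i=1}^d f_i(x_i)$ such that each $f_i\propto e^{-g_i}$ has unit variance, $g_i$ is even and convex, and

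$$\text{the score }\psi_i:=g_i'\text{ is concave on }(0,\infty).$$

We set $\psi_i(0)=0$ and allow a jump at $0$. The data are drawn from

$$\tfrac12 f(x-\beta^*)+\tfrac12 f(x+\beta^*),\qquad \beta^*\ne0 .$$

The signal-to-noise ratio (SNR) is $\eta:=\|\beta^*\|$. Some coordinates of $\beta^*$ may vanish, and $S$ denotes its support.

**Examples.** The factors may be Laplace, logistic, Gaussian, Huber or hyperbolic secant, or may have $g_i\propto|x|^r$ with $1\le r\le2$. They need not be identical.

### 2.2 Location Estimation

The density $f$ is known, and the task is to recover $\beta^*$ up to sign. Let $X=\beta^*+Z$ with $Z\sim f$. An even function of $X$ has the same law as that function of a sample from the mixture. The population log-likelihood is therefore

$$L(\beta)=\mathbb E\log\big(\tfrac12f(X-\beta)+\tfrac12f(X+\beta)\big).$$

### 2.3 Convergence of EM and Related Work

Local convergence of EM is treated in [1]. Wu and Zhou [12] obtain near-optimal rates for two Gaussians from a small random initialization. Jin et al. [8] construct spurious maxima for three or more Gaussian components. Recent global analyses cover univariate Gaussian mixtures with free weights [2] and mixtures of exponential densities [14].

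The closest works are [10] and that of Barazandeh and Razaviyayn [3], who prove global convergence of the weighted-mean update for two Laplace densities on the line. The finite-sample convergence results of [10] are also one-dimensional. Our concavity condition appears in [10, Appendix G], where it is used for a mis-specified one-dimensional problem.

Other models with conditionally independent coordinates are studied in [4] for a Gaussian latent variable and in [6] for binary features. We borrow from [6] the observation that EM near the origin acts as a power iteration. Our ratio distance is Thompson's metric [11]. The leave-one-out calculation below is familiar from spin glass theory, where the case $\rho=1$ of Lemma 4.3 is the Nishimori identity [9].

## 3 The Least Squares EM Algorithm

Define

$$h_i(x,b):=\tfrac12\big(g_i(x+b)-g_i(x-b)\big),\qquad H_\beta(x):=\sum_{i=1}^d h_i(x_i,\beta_i).$$

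Each iteration has two steps.

- **E-step:** give $X$ a random label $\hat s\in\{\pm1\}$ with conditional mean $\tanh H_\beta(X)$. This is the posterior under $\beta$.
- **Least-squares M-step:** minimize $\mathbb E\|\hat sX-b\|^2$ over $b$, which gives

$$\beta^+=M(\beta):=\mathbb E\big[X\tanh H_\beta(X)\big].\tag{1}$$

The map $M$ is odd and satisfies the self-consistency property $M(\beta^*)=\beta^*$ [10]. It commutes with invertible linear changes of variables. Hence the unit variance normalization is harmless, and our population results also hold for any known invertible linear image of $Z$.

### 3.1 Connection to Standard EM

Standard EM has the same E-step but minimizes $\sum_i\mathbb E\,g_i(\hat sX_i-b_i)$. For Laplace noise it returns the coordinatewise median of $\hat sX$, while LS-EM returns the mean. The usual proof that EM increases $L$ does not apply to LS-EM, and our analysis of LS-EM does not use $L$.

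## 4 Analysis of Least Squares EM

Call $\beta$ *aligned* if the numbers $\beta_i\beta_i^*$, $i\in S$, are all positive or all negative. Let $W$ be the set of initial points from which LS-EM converges to $0$.

**Theorem 4.1 (Global Convergence).** *Let $f\in\mathcal P$ and $\beta^*\neq0$.*

*(a) The fixed points of $M$ are exactly $0$, $\beta^*$ and $-\beta^*$. If some iterate is aligned, LS-EM converges geometrically to $\beta^*$ or $-\beta^*$. Otherwise it converges to $0$.*

*(b) The set $W$ has Lebesgue measure zero in a neighborhood of the origin.*

*(c) If all the factors are Laplace, or all are logistic, then $W$ has measure zero in $\mathbb R^d$.*

The proof is in Appendix B, and we describe its ingredients below. Reflecting coordinates if necessary, we assume $\beta^*\ge0$, and we abbreviate $t:=\beta^*$.

### 4.1 Sign Alignment

Let $a(\beta):=\mathbb E\tanh H_\beta(X)$ and $\varphi_i(b):=\mathbb E[Z_i\tanh(b\psi_i(Z_i))]$. Since $\mathbb E Z_i\psi_i(Z_i)=1$, the function $b-\varphi_i(b)$ is positive and increasing for $b>0$.

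**Lemma 4.2 (Structure of the Update).** *We have $M(\beta)=a(\beta)t+D(\beta)\beta$, where $D(\beta)$ is diagonal, $0\le D_i\le1$, and $D_i|\beta_i|\le\varphi_i(|\beta_i|)$.*

An iteration thus shrinks each ratio $\beta_i/t_i$ toward zero and then adds the same number to all of them. As long as the ratios have mixed signs, their spread decreases.

### 4.2 Ratio Contraction

For $\rho\ge1$ let $\mathcal B_\rho:=\{\beta:t/\rho\le\beta\le\rho t\}$. Put $R_i:=|X_i|$ and $s_i:=\operatorname{sign}X_i$. Given $R$, the signs are independent and

$$\mathbb E[s_i\mid R]=\tanh h_i(R_i,t_i),\qquad H_\beta(X)=\sum_i s_i\,h_i(R_i,\beta_i).\tag{2}$$

If $\beta\in\mathcal B_\rho$, concavity of the score places $h_i(R_i,\beta_i)$ within a factor $\rho$ of $h_i(R_i,t_i)$. The next lemma shows that these errors do not compound across coordinates. Let $\omega(y):=\tanh y-y\operatorname{sech}^2y$, which is positive and increasing for $y>0$.

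**Lemma 4.3 (Calibration Inequality).** *Let $y_j\ge0$, and let $s_j$ be independent signs with $\tanh(y_j/\rho)\le\mathbb Es_j\le\tanh(\rho y_j)$. Let $G=\sum_js_jy_j$, and let $\bar G$ be the same sum with uniform signs. For an odd nondecreasing $\chi$, put $P=\mathbb E\chi(G)$ and $Q=\mathbb E[\chi(G)\tanh G]$. Then*

$$\min(\rho P-Q,\ \rho Q-P)\ \ge\ \frac{\rho-1}{4}\,\mathbb E\Big[\chi\Big(\frac{|\bar G|}2\Big)\,\omega\Big(\frac{|\bar G|}{2\rho}\Big)\Big].$$

**Proposition 4.4 (Ratio Contraction).** *For each $\rho_0>1$ there is $\kappa=\kappa(\eta,\rho_0)<1$ such that $M(\mathcal B_\rho)\subset\mathcal B_{1+\kappa(\rho-1)}$ for all $1\le\rho\le\rho_0$.*

Ratios are sensitive to errors in coordinates where $t_i$ is small or zero. Nevertheless, the contraction tolerates Euclidean perturbations of a dimension-free size.

**Proposition 4.5 (Stability).** *For each $\rho_0>1$ there are $\epsilon_0>0$, $\kappa_1<1$ and $C$, depending only on $(\eta,\rho_0)$, with the following property. Suppose that $\operatorname{dist}(\beta^0,\mathcal B_{\rho_0})\le\epsilon_0$ and $\|\beta^{k+1}-M(\beta^k)\|\le\epsilon\le\epsilon_0^2$ for $k<T$. Then $\|\beta^T-t\|\le C(\kappa_1^T+\epsilon)$.*

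## 5 Finite Sample Analysis

As in [1, 5, 10], we use sample splitting. Each iteration replaces the expectation in (1) by an average over $n$ fresh samples from the mixture.

**Theorem 5.1 (Finite Sample, $d$-Dimensional).** *There are constants $c,C$ depending only on $\eta$ such that the following holds for every $d$, every $f\in\mathcal P$ and every $\delta\in(0,1)$. Draw $\beta^0$ uniformly from the sphere of radius $r_0$, and suppose that*

$$0<r_0\le c\delta^2/d,\qquad T\ge C\log(n/r_0),\qquad n\ge CdT/\delta^3 .$$

*Then, with probability at least $1-\delta$,*

$$\min_\pm\|\beta^T\pm\beta^*\|\le C\sqrt{\frac{dT}{n\delta}} .$$

The proof is in Appendix C. For fixed $\eta$ and $\delta$, a total of $N\gtrsim d\log^2N$ samples gives error $O(\sqrt{d/N}\log N)$ after $O(\log N)$ iterations. Up to the logarithm, this is the error of the sample mean when the labels are revealed. No lower bound on individual coordinates of $\beta^*$ is required.

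## 6 Obstructions to Global Convergence

### 6.1 Standard EM

**Theorem 6.1 (Failure of Standard EM).** *Let $d\ge2$, $f(x)=2^{-d}e^{-\sum_i|x_i|}$ and $\beta^*=\epsilon(1,\dots,1)$.*

*(a) Let $0<\epsilon\le1/(2000d)$. For each $\sigma\in\{\pm1\}^d$, the box $\{\beta:\epsilon/10\le\sigma_i\beta_i\le2\epsilon\ \forall i\}$ is invariant under standard EM and contains a local maximum of $L$. In particular, $L$ has at least $2^d-2$ local maxima that are not global.*

*(b) If $\beta^0\sim\mathcal N(0,I_d)$, then*

$$\limsup_{\epsilon\to0}\ \mathbb P(\text{standard EM converges to }\pm\beta^*)\le2^{1-d}.$$

By Theorem 4.1(c), LS-EM succeeds with probability one for the same model and initialization, for every $\epsilon>0$.

The reason for the failure is the kink of the Laplace density. It lets each marginal determine $|\beta_i|$ with a likelihood gradient of order $\epsilon^2$. The relative signs appear only in the dependence between coordinates, which contributes $O(d\epsilon^3)$. The proof is in Appendix D.1.

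### 6.2 Lighter Tails

**Proposition 6.2 (Log-Concavity Is Not Sufficient).** *Let $d=2$, $f(x)\propto\exp(-x_1^8-x_2^8)$ and $\beta^*=\epsilon(1,1)$. For all small $\epsilon>0$, LS-EM has a nonzero attracting fixed point orthogonal to $\beta^*$.*

Thus rotation invariance cannot simply be deleted from the theorem of [10], and concavity of the score cannot be deleted from ours. The proof is in Appendix D.2.

## 7 Conclusion

Independent coordinates with concave scores can replace rotation invariance in the global theory of LS-EM. In this setting the least-squares M-step avoids traps of the likelihood itself.

Several questions remain. We have not optimized the dependence of the constants on $\eta$. For general $f\in\mathcal P$, we have shown that $W$ is null only near the origin. It would also be useful to find the exponent at which global convergence first fails for $g_i\propto|x|^r$, and to treat skewed densities.

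## References

[1] S. Balakrishnan, M. Wainwright, B. Yu. Statistical guarantees for the EM algorithm: from population to sample-based analysis. *Ann. Statist.*, 2017.

[2] A. Balanov, T. Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252.

[3] B. Barazandeh, M. Razaviyayn. On the behavior of the expectation-maximization algorithm for mixture models. arXiv:1809.08705.

[4] Y. Dagan, C. Daskalakis, A. V. Kandiros. EM's convergence in Gaussian latent tree models. arXiv:2211.11904.

[5] C. Daskalakis, C. Tzamos, M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. *COLT*, 2017.

[6] C. Daskalakis, C. Tzamos, M. Zampetakis. Bootstrapping EM via power EM and convergence in the naive Bayes model. *AISTATS*, 2018.

[7] A. Dempster, N. Laird, D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*, 1977.

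[8] C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright, M. Jordan. Local maxima in the likelihood of Gaussian mixture models. *NeurIPS*, 2016.

[9] H. Nishimori. *Statistical Physics of Spin Glasses and Information Processing*. Oxford, 2001.

[10] W. Qian, Y. Zhang, Y. Chen. Global convergence of Least Squares EM for demixing two log-concave densities. arXiv:1906.06776.

[11] A. C. Thompson. On certain contraction mappings in a partially ordered vector space. *Proc. AMS*, 1963.

[12] Y. Wu, H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Math. Stat. Learn.*, 2021.

[13] J. Xu, D. Hsu, A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. *NeurIPS*, 2016.

[14] R. Chandak, K. Dullerud. Global convergence analysis of mixtures of Exponential densities. arXiv:2606.28053.

# Appendices

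## A Elementary Properties of the Class $\mathcal P$

We use two standard facts about an even log-concave density of unit variance. Its value at $0$ lies in $[1/\sqrt{12},1/\sqrt2]$, and its fourth moment is at most $6$.

**Lemma A.1.** *Fix one factor and drop its index. The following hold for $x>0$, with absolute constants.*

*(i) $c(x\wedge1)\le\psi(x)\le C\max(x,1)$ and $f(x)\ge ce^{-Cx^2}$.*

*(ii) The function $h$ is symmetric in its arguments and odd in each. On $b>0$, $h(x,b)$ is positive, nondecreasing and concave. For all $b\ne\pm x$ we have $0\le\partial_bh(x,b)\le\psi(x)$.*

*(iii) For $b>0$ we have $0\le b\psi(x)-h(x,b)\le b\psi(x)(1\wedge b/x)$. If $x\ge1$, $K\ge1$ and $0<b\le K$, then $h(x,b)\ge cb/K$.*

*Proof.* (i) Monotonicity and concavity give $\psi(1)(x\wedge1)\le\psi(x)\le\psi(1)\max(x,1)$. Insert these bounds into $\mathbb EZ\psi(Z)=1$ and use $\mathbb P(|Z|\ge1/2)\ge1-1/\sqrt2$. This gives $c\le\psi(1)\le C$. Integrating $\psi$ gives the bound on $f$.

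(ii) For $b>0$ we have $h(x,b)=\frac12\int_{|x-b|}^{x+b}\psi>0$. The derivative $2\partial_bh$ equals $\psi(x+b)+\psi(x-b)$ for $b<x$, and $\psi(b+x)-\psi(b-x)$ for $b>x$. Both expressions are nonnegative, and both are nonincreasing in $b$ by concavity. Any jump at $b=x$ is downward, and $\partial_bh(x,0)=\psi(x)$.

(iii) For $b<x$ we have $h(x,b)\ge b\psi(x-b)\ge b\psi(x)(1-b/x)$. The last claim follows from $h(x,b)\ge(b/K)h(1,1)$. ∎

By (ii), if $b,b'\ge0$ are within a factor $\rho$, then so are $h(x,b)$ and $h(x,b')$. By (i), each of the events $X_i\in[1,2]$ and $X_i\in[-2,-1]$ has probability at least $c(\eta)$, and $\mathbb E\psi_i(R_i)^4\le C(\eta)$.

**Lemma A.2.** *Let $\|\beta\|\le K$. Let $H$ be either $H_\beta(X)$ or the sum in (2) with the $s_j$ replaced by independent uniform signs. With constants depending on $(\eta,K)$:*

*(i) $\mathbb E(\sum_ju_j(X_j))^2\le C\sum_j\mathbb Eu_j(X_j)^2$ for any odd functions $u_j$;*

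*(ii) $\mathbb EH^4\le C\|\beta\|^4$;*

*(iii) $\mathbb P(|y+H|\ge c\|\beta\|)\ge c$ for every $y\in\mathbb R$.*

*Proof.* By (2),
$$|\mathbb Eu_j(X_j)|\le t_j\,\mathbb E\big[|u_j(R_j)|\psi_j(R_j)\big]\le Ct_j(\mathbb Eu_j^2)^{1/2}.$$
Independence and Cauchy–Schwarz give (i). In particular, $|\mathbb EH|\le C\|\beta\|$. The summands of $H$ are independent and bounded by $|\beta_j|\psi_j(R_j)$, so expanding the fourth central moment gives (ii).

By Lemma A.1(iii), the $j$-th summand has variance at least $c\beta_j^2$. Hence $\mathbb E(y+H)^2\ge c\|\beta\|^2$ and $\mathbb E(y+H)^4\le C(\mathbb E(y+H)^2)^2$. The Paley–Zygmund inequality gives (iii). ∎

By Lemma A.1(ii) and dominated convergence, $M$ is continuously differentiable, with Jacobian

$$J_{ij}(\beta)=\mathbb E\big[X_i\,\partial_bh_j(X_j,\beta_j)\operatorname{sech}^2H_\beta(X)\big].\tag{3}$$

Write $\psi(X)=(\psi_i(X_i))_i$ and $A:=J(0)=\mathbb E[X\psi(X)^\top]$.

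**Lemma A.3 (Linearization).** *There are weights $w_i\in[c,C]$ and a number $\gamma\ge c$, with constants depending on $\eta$, such that the following hold.*

*(i) The matrix $A$ is self-adjoint for $\langle x,y\rangle_w:=\sum_iw_ix_iy_i$. Its top eigenvalue $\lambda$ lies in $[1+2\gamma,C]$, with a $w$-unit eigenvector $p$ satisfying $ct\le p\le Ct$. The other eigenvalues lie in $(0,1]$. Also $A_{ii}\le1+Ct_i^2$.*

*(ii) If $\|\beta\|\le1$, then $\|M(\beta)-A\beta\|+|a(\beta)-\langle t,\beta\rangle_w|\le C\|\beta\|^{3/2}$.*

*Proof.* (i) We have $A=\Lambda+tm^\top$, where $m=\mathbb E\psi(X)$ and $\Lambda$ is diagonal with $\Lambda_i=\mathbb EZ_i\psi_i(t_i+Z_i)>0$. Symmetrizing in $Z_i$ gives $\Lambda_i=\mathbb E[|Z_i|\,\partial_bh_i(|Z_i|,t_i)]\le1$. By (2) and Lemma A.1,
$$m_i=\mathbb E[\psi_i(R_i)\tanh h_i(R_i,t_i)]\in[ct_i,Ct_i].$$
Take $w_i=m_i/t_i$ on $S$ and $w_i=1$ elsewhere. Then $A\beta=\Lambda\beta+t\langle t,\beta\rangle_w$ is a positive rank-one perturbation of $\Lambda$. So all eigenvalues except the largest lie in $(0,1]$, and $\lambda\le C$.

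Next, using the event $R_i\in[1,2]$ for the last inequality,
$$t_i=\mathbb E[R_i\tanh h_i(R_i,t_i)]\le\mathbb E[R_i\tanh(t_i\psi_i(R_i))]\le t_iA_{ii}-ct_i^3 .$$
Hence $(At)_i=t_i(A_{ii}+\sum_{j\ne i}m_jt_j)\ge(1+c\eta^2)t_i$, and so $\lambda\ge1+c\eta^2$. Finally, $p_i$ is proportional to $t_i/(\lambda-\Lambda_i)$.

(ii) Since $R_j$ has a bounded density, Lemma A.1(i) and (iii) give $\mathbb E(h_j(X_j,\beta_j)-\beta_j\psi_j(X_j))^2\le C|\beta_j|^3$. Combining this with Lemma A.2 and $|\tanh x-x|\le x^2$ yields
$$\mathbb E\big(\tanh H_\beta(X)-\beta^\top\psi(X)\big)^2\le C\|\beta\|^3 .$$
Both bounds follow by Cauchy–Schwarz, because $\mathbb EXX^\top\preceq(1+\eta^2)I$. ∎

## B Population Analysis

### B.1 Proof of Theorem 4.1

We use the statements of Sections 4.1 and 4.2, which are proved in B.2.

**Part (a).** For $i\notin S$, Lemma 4.2 gives $|\beta_i^{k+1}|\le\varphi_i(|\beta_i^k|)$. These coordinates therefore decrease to zero in absolute value.

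*Suppose that no iterate is aligned.* Let $u_+$ and $u_-$ be the largest positive part and the largest negative part of the ratios $\beta_i/t_i$, $i\in S$. Put $\operatorname{osc}(\beta)=u_++u_-$ and $\Phi(u)=\max_{i\in S}\varphi_i(t_iu)/t_i$. Since $M(\beta)$ is not aligned, $\operatorname{osc}(M(\beta))$ is its largest ratio minus its smallest ratio. The common term $a(\beta)$ cancels, so
$$\operatorname{osc}(M(\beta))\le\Phi(u_+)+\Phi(u_-).$$
The function $u-\Phi(u)$ is positive and increasing for $u>0$, and one of $u_\pm$ is at least $\operatorname{osc}(\beta)/2$. Hence $\operatorname{osc}(\beta^k)$ decreases to zero, and $\beta^k\to0$.

*Suppose that some iterate is aligned.* By oddness, assume that it is positive on $S$. We first note that $a(\beta)>0$ whenever $\beta_S\ge0$ and $\beta_S\neq0$. Indeed, $H_\beta(t+Z)\ge H_\beta(Z)$, with strict inequality if $-t_j<Z_j<0$ for some $j\in S$ with $\beta_j>0$, and $H_\beta(Z)$ is symmetric. By Lemma 4.2, all later iterates are positive on $S$. They also satisfy $\|\beta^k\|\le\sqrt{1+\eta^2}$.

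If $\beta_S=0$, then $M(\beta)_S=0$. Since $M$ is $C^1$, it follows that
$$\langle p,M(\beta)\rangle_w=\lambda\langle p,\beta\rangle_w+o(\|\beta_S\|)\qquad\text{as }\beta\to0 .$$
So there is $r>0$ such that, for large $k$, the quantity $\langle p,\beta^k\rangle_w$ increases whenever $\|\beta^k_S\|\le r$. If instead $\|\beta_S^k\|\ge r$, compactness gives $a(\beta^k)\ge a_0>0$, and then $\beta_S^{k+1}\ge a_0t_S$. Thus $\langle p,\beta^k\rangle_w$ is bounded away from zero. The same is then true of $\|\beta_S^k\|$ and, by compactness, of $a(\beta^k)$.

Consequently $\operatorname{dist}(\beta^k,\mathcal B_{\rho_0})\to0$ for some $\rho_0$. Proposition 4.5 with $\epsilon=0$ gives geometric convergence to $t$. Every fixed point is the limit of its own trajectory, so there are exactly three.

**Part (b).** By (a), $W$ is closed. Along trajectories in $W$, the quantity $\operatorname{osc}(\beta)+\max_{i\notin S}|\beta_i|$ does not increase. Hence trajectories in $W$ that start in a sufficiently small ball $U$ around $0$ stay in a ball on which $\|J-A\|_w\le\gamma/4$.

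Take two such trajectories. Let $x$ be the $p$-coordinate of their difference, and let $z$ be the $w$-norm of its orthogonal part. If $|x|\ge z$, then after one step
$$|x^+|\ge(1+3\gamma/2)|x|,\qquad z^+\le(1+\gamma/2)|x| .$$
If the initial points differ by a nonzero multiple of $p$, the difference therefore grows indefinitely. This is impossible, since both trajectories tend to $0$. So each line parallel to $p$ meets $W\cap U$ at most once, and Fubini's theorem gives (b).

**Part (c).** We have $W=\bigcup_kM^{-k}(W\cap U)$. If $\det J\ne0$ almost everywhere, then preimages of null sets under $M$ are null, by the inverse function theorem. It suffices to verify this condition.

*Logistic.* Rescale so that $g_i(x)=2\log\cosh(x/2)$. Then $h_i(x,\cdot)$ is holomorphic on $|\operatorname{Im}b|<1$, with derivative bounded uniformly in $x$. Hence $\tanh H_\beta(x)$ is bounded and holomorphic in $\beta$ on a strip around $\mathbb R^d$, and $M$ is real analytic. Since $\det J(0)=\det A>0$, the condition holds.

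*Laplace.* Rescale so that $g_i(x)=|x|$. Then $h_i(x,b)=\operatorname{sign}(xb)(|x|\wedge|b|)$. The hyperplanes $\beta_j\in\{0,\pm t_j\}$ cut $\mathbb R^d$ into open boxes, and $M$ is real analytic on each. To see this, split the $x_j$-integral at $\pm\beta_j$ and $t_j$. On the unbounded pieces $h_j$ is constant, so the integral is elementary. The bounded pieces map affinely to $[0,1]$, with analytic integrands.

It remains to find one point with $\det J\ne0$ in each box. Reflect coordinates, now allowing negative $t_j$, and reorder them so that the box is
$$\prod_{j\le l}(0,|t_j|)\times\prod_{j>l}(|t_j|,\infty).$$
Formula (3) reads
$$J_{ij}=\mathbb E\big[X_i\operatorname{sign}(X_j)\mathbf 1\{|X_j|>\beta_j\}\operatorname{sech}^2H_\beta\big].$$
It extends continuously to $\beta\in[0,\infty]^d$, with $h_j(x,\infty)=x$. Let $\Delta_k$ be the leading $k\times k$ minor, with $\Delta_0=1$.

Start with $\beta_j=\infty$ for $j>l$. At $\beta_1=\dots=\beta_l=0$, the leading $l\times l$ block is $\mathbb E\operatorname{sech}^2H_\beta$ times the corresponding block of $A$, which is nonsingular by Lemma A.3. Fix small positive $\beta_1,\dots,\beta_l$ with $\Delta_l\ne0$.

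Now suppose that $\beta_1,\dots,\beta_{k-1}$ are fixed and finite, the remaining coordinates are infinite, and $\Delta_{k-1}\neq0$. Set $\beta_k=b$ and $\pi_b=\mathbb E[\mathbf 1\{|X_k|>b\}\operatorname{sech}^2H_\beta]$. Then $J_{kk}\ge b\pi_b$. For $i<k$, changing $X_i$ changes $\operatorname{sech}^2H_\beta$ by a factor of at most $e^{4\beta_i}$, so
$$|J_{ik}|\le e^{4\beta_i}\,\mathbb E|X_i|\,\pi_b .$$
Expanding along column $k$ shows that, as $b\to\infty$, the ratio $\Delta_k/J_{kk}$ tends to the previous nonzero value of $\Delta_{k-1}$. Fix a large finite $b$ and continue until $k=d$. ∎

### B.2 Supporting Lemmas for Theorem 4.1

**Proof of Lemma 4.2.** We have $M_i(\beta)=a(\beta)t_i+\mathbb E[Z_i\tanh H_\beta]$, and the last term vanishes if $\beta_i=0$. Suppose that $b=\beta_i>0$; the negative case is symmetric. Put $G_i:=\sum_{j\ne i}h_j(X_j,\beta_j)$. Given $|Z_i|=z$ and $G_i$, the conditional mean of $Z_i\tanh H_\beta$ is
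$$\tfrac z2\big[\tanh(h_i(t_i+z,b)+G_i)-\tanh(h_i(t_i-z,b)+G_i)\big].$$
The function $h_i(\cdot,b)$ is odd, nondecreasing, and concave on $[0,\infty)$. Therefore
$$0\le h_i(t_i+z,b)-h_i(t_i-z,b)\le2h_i(z,b)\le2b\psi_i(z).$$
Since $\tanh u-\tanh v\le2\tanh\frac{u-v}2$ for $u\ge v$, the conditional mean lies in $[0,z\tanh(b\psi_i(z))]$. Taking expectations proves the lemma. ∎

The next two proofs share some notation. Let
$$\chi_y(x):=\frac{\tanh(x+y)+\tanh(x-y)}2=\frac{\operatorname{sech}^2y\,\tanh x}{1-\tanh^2y\tanh^2x}.$$
This function is odd, increasing and $1$-Lipschitz. For $x\ge0$ it lies between $\operatorname{sech}^2y\tanh x$ and $\tanh x$.

Let $s$ be a sign of mean $\tanh y^*$, independent of a random variable $G$. Splitting $\tanh(y+sG)$ into its even and odd parts in $s$ gives

$$\mu:=\mathbb E[s\tanh(sy+G)]=(1-Q)\tanh y+P\tanh y^*,\tag{4}$$

where $P=\mathbb E\chi_y(G)$ and $Q=\mathbb E[\chi_y(G)\tanh G]\in[0,\mathbb E\tanh^2G]$. Rearranging,

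$$\begin{aligned}\rho\mu-\tanh y^*&=(1-Q)(\rho\tanh y-\tanh y^*)+(\rho P-Q)\tanh y^*,\\ \rho\tanh y^*-\mu&=(1-Q)(\rho\tanh y^*-\tanh y)+(\rho Q-P)\tanh y^*.\end{aligned}\tag{5}$$

Finally, concavity gives $\tanh(\rho y)\le\tanh y+(\rho-1)y\operatorname{sech}^2y$ for $y\ge0$. Hence, for $y,y'$ within a factor $\rho$,

$$\rho\tanh y-\tanh y'\ge(\rho-1)\,\omega(y)\ge(\rho-1)\,\omega\big(\max(y,y')/\rho\big).\tag{6}$$

**Proof of Lemma 4.3.** *Reduction to two signs.* With the $y_j$ fixed, $\rho P-Q$ and $\rho Q-P$ are affine in each $\mathbb Es_j$. The claimed lower bound does not depend on these means. We may therefore assume that $\mathbb Es_j=\tanh(r_jy_j)$ with $r_j\in\{\rho,1/\rho\}$.

Write $G=U+V$, grouping the terms by the value of $r_j$. The law of $U$ is its symmetric law under uniform signs, reweighted by $e^{\rho U}$. So, given $|U|$, the sign of $U$ has mean $\tanh(\rho|U|)$; we assign a uniform sign when $U=0$. The same holds for $V$ with $1/\rho$, and $U,V$ are independent.

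Condition on $|U|$ and $|V|$, and call these values $u\ge v$ in decreasing order. Then $G=su+s'v$ with independent signs of means $\tanh u^*$ and $\tanh v^*$. Here $u^*$ is within a factor $\rho$ of $u$, and $v^*$ is within a factor $\rho$ of $v$.

*Two signs.* Put $\mu=\mathbb E[s\tanh G]$ and $\mu'=\mathbb E[s'\tanh G]$. Formula (4) for $\mu$ has coefficients
$$P'=\chi_u(v)\tanh v^*,\qquad Q'=\chi_u(v)\tanh v\le\chi_u(u)\le\tfrac12 .$$
By (6), $P'$ and $Q'$ are within a factor $\rho$. Then (5) and (6) give
$$\min(\rho\mu-\tanh u^*,\ \rho\tanh u^*-\mu)\ge\tfrac12(\rho-1)\,\omega(u/\rho).$$
The same argument shows that $\mu'$ and $\tanh v^*$ are within a factor $\rho$.

Since $\chi$ is odd and nondecreasing, $\chi(G)=\alpha s+\alpha's'$, where
$$\alpha=\tfrac12\big(\chi(u+v)+\chi(u-v)\big)\ge\tfrac12\chi(u),\qquad\alpha'=\tfrac12\big(\chi(u+v)-\chi(u-v)\big)\ge0 .$$
The conditional values of $P$ and $Q$ are $\alpha\tanh u^*+\alpha'\tanh v^*$ and $\alpha\mu+\alpha'\mu'$. Thus, conditionally, both $\rho P-Q$ and $\rho Q-P$ are at least $\frac14(\rho-1)\chi(u)\omega(u/\rho)$.

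*Averaging.* This bound is nondecreasing in $u=\max(|U|,|V|)$. Relative to their laws under uniform signs, $|U|$ and $|V|$ have increasing densities, proportional to $\cosh(\rho|U|)$ and $\cosh(|V|/\rho)$. They are therefore stochastically larger than under uniform signs, where $u\ge|\bar G|/2$. ∎

**Proof of Proposition 4.4.** Constants depend on $(\eta,\rho_0)$. Let $\beta\in\mathcal B_\rho$ and fix $i$. Given $R_i$, apply (4) with $G=G_i$, $y=h_i(R_i,\beta_i)$ and $y^*=h_i(R_i,t_i)$. This gives

$$M_i(\beta)=\mathbb E[R_i\,\mu],\qquad t_i=\mathbb E[R_i\tanh y^*].\tag{7}$$

By (2) and Lemma A.1(ii), Lemma 4.3 applies to $G_i$ and $\chi_y$ conditionally on $R$. Together with (6), it shows that every term on the right of (5) is nonnegative. We bound one term from below on the event $R_i\in[1,2]$. This event has probability at least $c$, and on it $y\le C$ and $\tanh y^*\ge ct_i$.

If $t_i\ge\eta/2$, then $y^*\ge c$. Also $1-Q\ge\mathbb E\operatorname{sech}^2G_i\ge c$ by Lemma A.2(ii). By (6), the first term in each line of (5) is at least $c(\rho-1)t_i$.

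If $t_i<\eta/2$, then $\|\beta_{-i}\|\ge\eta/(2\rho_0)$. Average Lemma 4.3 over $(R_j)_{j\neq i}$, and use Lemma A.2(iii) and $\chi_y(x)\ge c\tanh x$ for $x\ge0$. This gives $\min(\rho P-Q,\rho Q-P)\ge c(\rho-1)$. So the second term in each line of (5) is at least $c(\rho-1)t_i$.

In both cases, (7) yields
$$\frac{1+c(\rho-1)}{\rho}\,t_i\le M_i(\beta)\le\big(\rho-c(\rho-1)\big)t_i ,$$
which implies the claim with $\kappa=1-c$. ∎

**Proof of Proposition 4.5.** We first show that there is $\kappa'<1$ such that, for $v\in\mathcal B_{\rho_0}$ and $\|e\|\le\eta/(4\rho_0)$,

$$|M_i(v+e)-M_i(v)|\le\kappa'|e_i|+Ct_i\|e\|.\tag{8}$$

Begin by changing the coordinates other than $i$. By Lemmas A.1(ii) and A.2(i), $G_i$ changes by at most $C\|e\|$ in $L^2$. So $P$ and $Q$ change by at most $C\|e\|$, uniformly in $y$. By (4) and (7), $M_i$ changes by at most
$$C\|e\|\,\mathbb E[R_i(\tanh y+\tanh y^*)]\le Ct_i\|e\| .$$

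Now change coordinate $i$. By (3),
$$0\le J_{ii}\le\mathbb E[R_i\psi_i(R_i)\operatorname{sech}^2H_\beta]\le A_{ii}\le1+Ct_i^2 .$$
If $t_i\ge\eta/2$, this is at most $Ct_i$. Otherwise $\|\beta_{-i}\|\ge\eta/(4\rho_0)$. Lemma A.2(iii), applied conditionally on $X_i$, then improves the bound to $(1-c)A_{ii}\le1-c+Ct_i$. This proves (8).

Suppose that $\beta^k=v^k+e^k$, with $v^k\in\mathcal B_{\rho_k}$, $\rho_k\le\rho_0$ and $\|e^k\|\le\epsilon_0$. By (8),
$$M(\beta^k)=M(v^k)+e'+e'',\qquad |e'_i|\le\kappa'|e_i^k|,\quad|e''_i|\le Ct_i\|e^k\| .$$
Set $v^{k+1}=M(v^k)+e''$ and $e^{k+1}=\beta^{k+1}-v^{k+1}$. For small $\epsilon_0$, Proposition 4.4 gives $v^{k+1}\in\mathcal B_{\rho_{k+1}}$, where
$$\rho_{k+1}-1=\kappa(\rho_k-1)+C_1\|e^k\|,\qquad\|e^{k+1}\|\le\kappa'\|e^k\|+\epsilon .$$
Choose $\epsilon_0\le1-\kappa'$ with $C_1\epsilon_0\le(1-\kappa)(\rho_0-1)$. Then the hypotheses persist at step $k+1$. Solving the two recursions and using $\|\beta^k-t\|\le\eta(\rho_k-1)+\|e^k\|$ completes the proof. ∎

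## C Finite Sample Analysis

**Proof of Theorem 5.1.** Constants depend only on $\eta$. Let $\xi^k=\beta^{k+1}-M(\beta^k)$ and $x_k=\langle p,\beta^k\rangle_w$. Put $z_k=\|\beta^k-x_kp\|_w$ and $\ell_k=|x_k|+z_k$.

*Step 1: the good event.* For a unit vector $u$ we have $\mathbb E(u^\top X)^4\le C$. By Lemma A.2(ii),
$$\mathbb E[(u^\top X)^2\tanh^2H_\beta]\le C(1\wedge\|\beta\|^2).$$
Set $\epsilon=C_2\sqrt{dT/(n\delta)}$ with $C_2$ large. Apply Markov's inequality conditionally on the past and take a union bound. With probability at least $1-\delta/2$, for all $k<T$,
$$\|\xi^k\|\le\epsilon(1\wedge\|\beta^k\|),\qquad|\langle p,\xi^k\rangle_w|\le\epsilon\|\beta^k\|/\sqrt d .$$
Also $|x_0|\ge c\delta r_0/\sqrt d$ with probability at least $1-\delta/2$. We work on these events and assume by oddness that $x_0>0$.

Choose a small $\theta\in(0,1)$ and then a small $r>0$, both depending only on $\eta$. The constants in the theorem are chosen last. They make $r_0$, $\epsilon/\delta$ and
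$$\nu:=z_0^{3/2}/x_0\le C\sqrt{r_0d}/\delta$$
as small as required in terms of $\eta,\theta,r$.

*Step 2: escape from the origin.* While $\|\beta^k\|\le1$, Lemma A.3 gives

$$|x_{k+1}-\lambda x_k|\le C\big(\ell_k^{3/2}+\epsilon\ell_k/\sqrt d\big),\qquad z_{k+1}\le z_k+C(\ell_k^{1/2}+\epsilon)\ell_k .\tag{9}$$

Let $K$ be the first index with $x_K>r$, or $T$ if there is none. Put $q_k=z_0(1+\gamma)^{2k/3}$. We claim that, for $1\le k\le K$,

$$(1+\gamma)x_{k-1}\le x_k\le Cx_{k-1},\qquad z_k\le\theta x_k+q_k .\tag{10}$$

The bound on $z_k$ also holds at $k=0$. Assume the claim up to some $k<K$. Then $q_k\le(\nu x_k)^{2/3}$ and $q_k\le z_0x_k/x_0\le C\sqrt d\,x_k/\delta$. Since $\ell_k\le2x_k+q_k$,
$$\ell_k^{3/2}\le C(\sqrt r+\nu)x_k,\qquad\epsilon\ell_k/\sqrt d\le C(\epsilon/\delta)x_k .$$
In particular $\|\beta^k\|\le1$, and (9) gives the bounds on $x_{k+1}$. Moreover, $\zeta:=C(\ell_k^{1/2}+\epsilon)$ is small enough that $2\zeta\le\theta\gamma$ and $1+\zeta\le(1+\gamma)^{2/3}$. Hence
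$$z_{k+1}\le(\theta+2\zeta)x_k+(1+\zeta)q_k\le\theta x_{k+1}+q_{k+1}.$$
This proves (10). Since $x_0\ge r_0^{3/2}$, we obtain $K\le C\log(1/r_0)<T$. Geometric growth of $x_k$ also gives $\sum_{k<K}\ell_k\le C$ and $\sum_{k<K}q_k\le C\nu^{2/3}$.

*Step 3: entering the contraction region.* Put $a_k=a(\beta^k)$. For small $\theta$, Lemma A.3 and (10) give
$$cx_k-Cq_k\le a_k\le C\ell_k\qquad(k<K).$$
So the positive parts of the $a_k$ sum to at most $C$, and the negative parts sum to at most $C\nu^{2/3}$. Since $x_{K-1}\ge r/C$, we also have $a_{K-1}\ge cr$.

Let $\Pi_k=D(\beta^{K-1})\cdots D(\beta^k)$ and $\Pi_K=I$. These matrices are diagonal with entries in $[0,1]$. Lemma 4.2 gives
$$\beta^K=\Pi_0\beta^0+\sum_{k<K}\Pi_{k+1}(a_kt+\xi^k).$$
The vector $v=\sum_{k<K}\max(a_k,0)\Pi_{k+1}t$ satisfies $crt\le v\le Ct$. Thus $v\in\mathcal B_{\rho_0}$ for some $\rho_0$ depending only on $\eta$ and $r$. Furthermore,
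$$\|\beta^K-v\|\le r_0+C\epsilon+C\nu^{2/3}.$$
By our order of choices, this is at most $\epsilon_0(\eta,\rho_0)$, and $\epsilon\le\epsilon_0^2$. Proposition 4.5 gives $\|\beta^T-t\|\le C(\kappa_1^{T-K}+\epsilon)$. This is at most $C\epsilon$, because $T-K\ge C\log n$. ∎

## D Obstructions to Global Convergence

### D.1 Proof of Theorem 6.1

Let $\beta$ have nonzero coordinates. Fix $i$ and write $\sigma_i=\operatorname{sign}\beta_i$. For $m\ge0$ define
$$\Gamma(m):=\mathbb E\operatorname{sign}(\sigma_i\hat sX_i-m).$$
This function is strictly decreasing. Since the standard update $\beta^+$ is a median, $\sigma_i\beta_i^+-m$ has the sign of $\Gamma(m)$. Differentiating $L$ gives $\sigma_i\partial_iL(\beta)=\Gamma(|\beta_i|)$.

The density of $R_i$ is $q(x)=\frac12(e^{-|x-\epsilon|}+e^{-x-\epsilon})$. By (4),

$$\Gamma(m)=\int_m^\infty q(x)\Big[(1-Q)\tanh(x\wedge|\beta_i|)+\sigma_iP\tanh(x\wedge\epsilon)\Big]dx-\int_0^mq,\tag{11}$$

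where $P$ and $Q$ depend on $x$. Let $\Gamma_b$ denote (11) with $P=Q=0$ and $|\beta_i|=b$. It is increasing in $b$, and $-\Gamma_b'(m)\in[\frac12,2]$ for $m,\epsilon\le\frac1{10}$. Direct integration gives

$$\Gamma_b(b)=\begin{cases}(1-e^{b-\epsilon})\tanh b,&b\le\epsilon,\\ \cosh\epsilon/\cosh b-1,&b\ge\epsilon.\end{cases}\tag{12}$$

**Lemma D.1 (Signs Are Frozen).** *Let $0<\delta\le1/20$, $2\epsilon\le B\le1/(400d)$ and $0<\epsilon\le\delta/(100d)$. Put $B'=\max(2\epsilon,B-B^2/10)$. If $\delta B\le|\beta_j|\le B$ for all $j$, then $\Gamma(\delta B')>0>\Gamma(B')$. Consequently $\delta B'<\sigma_i\beta_i^+<B'$ for every $i$.*

*Proof.* By (2), $|\mathbb Eh_j(X_j,\beta_j)|\le B\epsilon$. Compare $G_i$ with the symmetric variable $\sum_{j\ne i}h_j(Z_j,\beta_j)$. Each difference $h_j(X_j,\beta_j)-h_j(Z_j,\beta_j)$ has constant sign, and $\chi_y$ is odd and $1$-Lipschitz. Hence $|P|\le dB\epsilon$. Also $Q\le\mathbb EG_i^2\le dB^2+(dB\epsilon)^2\le2dB^2$. Therefore (11) gives
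$$\Gamma_{\delta B}(m)-2\delta dB^3-dB\epsilon^2\le\Gamma(m)\le\Gamma_B(m)+dB\epsilon^2 .$$
Each error term is at most $\delta B^2/200$.

By (12), $\Gamma_B(B)\le-B^2/3$. Thus $\Gamma_B(B')\le-B^2/3+B^2/5$, and $\Gamma(B')<0$.

For the other inequality it suffices to show that $\Gamma_{\delta B}(\delta B')\ge\delta B^2/40$. If $B'=B-B^2/10$, then the bound $\Gamma_b(b)\ge-b^2/2$ gives
$$\Gamma_{\delta B}(\delta B')\ge-\delta^2B^2/2+\delta B^2/20\ge\delta B^2/40 .$$
Otherwise $B\le3\epsilon$ and $\delta B\le\epsilon/2$. Then (12) gives
$$\Gamma_{\delta B}(\delta B')\ge\Gamma_{\delta B}(\delta B)\ge\delta B\epsilon/4\ge\delta B^2/12 .\qquad∎$$

**Part (a).** Apply the lemma with $\delta=1/20$ and $B=B'=2\epsilon$. Each box is invariant, and the derivative of $L$ in the inward normal direction is positive on every face. So the maximum of $L$ over the box is attained in its interior.

A global maximizer must reproduce the true mixture, and comparing second moments then forces $\beta=\pm\beta^*$. Only two of the boxes contain these points.

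**Part (b).** Fix $\beta^0$ with nonzero coordinates, and first run standard EM with $\epsilon=0$. Then $P=0$ and $0\le Q<1$, so $\Gamma(0)>0$ and all signs are preserved. Moreover $\Gamma\le\Gamma_{|\beta_i|}$. The zero of $\Gamma_b$ is continuous in $b$ and, by (12), smaller than $b$. Hence every coordinate tends to $0$.

Take $B=1/(400d)$. There are a time $k$ and a number $\delta\le1/20$ such that $\delta B<|\beta_j^k|<B$ for all $j$. The update is continuous in $(\beta,\epsilon)$. So, for all small $\epsilon>0$, the first $k$ steps preserve signs and these inequalities still hold. Lemma D.1 then applies at every later step.

Thus no coordinate ever changes sign once $\epsilon$ is below a threshold depending on $\beta^0$. Convergence to $\pm\beta^*$ then requires all the initial signs to agree, which has probability $2^{1-d}$. The reverse Fatou lemma completes the proof. ∎

### D.2 Proof of Proposition 6.2

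Write $M(t,\beta)$ to display the true parameter. This map is smooth, even in $t$ and odd in $\beta$. Let $\iota=56\,\mathbb EZ_1^6$. Since $\psi_i(x)=8x^7$,
$$\mathbb E\psi_i(X_i)=\iota t_i+O(t_i^3),\qquad\mathbb EX_i\psi_i(X_i)=1+4\iota t_i^2+O(t_i^4).$$
Hence
$$\nabla_\beta M(t,0)=I+\iota\big(tt^\top+3\operatorname{diag}(t_i^2)\big)+O(\|t\|^4).$$
The self-consistency property $M(\beta,\beta)=\beta$ determines the terms that are cubic in $\beta$. Taylor's theorem then gives, locally in $C^1$ as a function of $u$,
$$M(\beta^*,\epsilon u)=\epsilon u+\iota\epsilon^3V(u)+O(\epsilon^5),\qquad V_i(u)=u_1+u_2-\|u\|^2u_i+3(u_i-u_i^3).$$

The field $V$ vanishes at $u^\circ=\sqrt{3/5}\,(1,-1)$. Its Jacobian there has eigenvalue $-8/5$ along $(1,1)$ and eigenvalue $-6$ along $(1,-1)$. By the implicit function theorem, $M$ has a locally unique fixed point $\epsilon(u^\circ+o(1))$. The Jacobian of $M$ at this point is $I+\iota\epsilon^2(\nabla V(u^\circ)+o(1))$, so the point is attracting.

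Finally, $M$ commutes with $(\beta_1,\beta_2)\mapsto(-\beta_2,-\beta_1)$, which fixes $u^\circ$. By local uniqueness, the fixed point satisfies $\beta_1=-\beta_2$ and is therefore orthogonal to $\beta^*$. ∎
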